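# A Short Proof of the Hash-SVM Approximation Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Mu, Hua, Fan and Chang on Hash-SVM, which bounds the change in a kernel SVM's predictions when it is trained on hash bits. The key observation is that the bound contains the number of support vectors, and that each support vector moves a prediction by a bounded amount. The theorem then follows from the box constraints of the dual problem, without matrix perturbation theory or concentration inequalities. The result is deterministic, has explicit constants, and holds for any number of hash bits. When the loss is averaged over the sample, the constants can be taken independent of the sample size. When the loss is summed, we show that they must grow with the sample size, and that ours have the optimal order of growth.

## 1. Introduction

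Hash-SVM [9] makes a nonlinear support vector machine cheaper to train. It projects the data onto a random subspace of the kernel's feature space, hashes the projections to bits, and trains a linear SVM on those bits. Its main guarantee, Theorem 4.1 of [9], states that with high probability the exact and approximate prediction functions satisfy

$$
|f(\mathbf x)-\hat f(\mathbf x)|\le C_0\,(\epsilon\|\mathbf K\|_2+D)^{1/4}\Big[1+C_1(\epsilon\|\mathbf K\|_2+D)^{1/4}\Big],
\qquad D=\sigma_{m+1}+n_0s_0 . \tag{1}
$$

Here $\mathbf K$ is the kernel matrix of the $n$ training points, $\sigma_{m+1}$ is its $(m+1)$-th singular value, $n_0$ counts support vectors, and $s_0$ is a numerical constant. The statement leaves $C_0$ and $C_1$ unspecified.

The form of (1) suggests that one must estimate the errors of projection and hashing and then propagate them through the optimization. We show that these steps can be dropped. There are two contributions.

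**A Proof from the Box Constraints:** We prove (1) by one chain of elementary inequalities. It holds for every outcome of the random choices and every $\epsilon\ge0$, and it does not need the assumption of infinitely many bits made in [9].

**The Size of the Constants:** We check that the short proof is not paid for by inflated constants. It allows the constants of the classical SVM stability bound, and an example shows that its dependence on $n$ cannot be improved.

Section 2 reviews earlier work. Section 3 contains the statement and the entire proof. Section 4, on which the proof does not depend, examines the constants, and Section 5 discusses limitations.

## 2. Related Work

The proof in [9] is in a supplement that was not available to us. We therefore compare with the published tools for bounds of this form, which fall into two groups.

**Stability of SVMs under Kernel Approximation:** The closest result is Proposition 2 of Cortes, Mohri and Talwalkar [3]. For an SVM without offset, with loss weight $C=c/n$ per sample and kernels bounded by $R^2$, it bounds the change in prediction by

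$$
\sqrt2\,R^{3/2}c\,\|\widehat{\mathbf K}-\mathbf K\|_2^{1/4}\Big[1+(4R^2)^{-1/4}\|\widehat{\mathbf K}-\mathbf K\|_2^{1/4}\Big]. \tag{2}
$$

This has exactly the shape of (1). Its proof places both kernels in a common space through matrix square roots, compares the primal solutions by convexity, and applies a perturbation inequality for the square root. Sutherland and Schneider [10] extend it to approximate test-time kernels, and point out that it becomes loose as $n$ grows.

Using the constraints $0\le\alpha_i\le C$ to control dual quantities is routine. Hsieh, Si and Dhillon [6] use them to bound objective gaps. So do Do and Nguyen [4], who pass to predictions under a quadratic growth assumption. Our observation is that these constraints alone imply (1).

**Subspace Projection and Hashing:** To get from (2) to (1), one must still bound $\widehat{\mathbf K}-\mathbf K$. Estimates of the form "$\sigma_{m+1}$ plus a sampling error" come from the probabilistic analysis of the Nyström method [5, 8]. The effect of binarization is described by the collision formula for random hyperplanes [2]. Jiang, Que and Kulis [7] study projection followed by hashing in the context of retrieval. Our proof uses none of these results.

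## 3. The Proposed Proof

**Notations:** Let $\kappa(\mathbf x,\mathbf x')=\langle\phi(\mathbf x),\phi(\mathbf x')\rangle$ be a kernel. As in [9], its diagonal is constant, say $\kappa(\mathbf x,\mathbf x)=R^2$ with $R>0$. The training points $\mathbf x_1,\dots,\mathbf x_n$ have labels $y_i\in\{\pm1\}$ and kernel matrix $\mathbf K$. Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_j=0$ for $j>n$. Put

$$
s_0=1-\frac1\pi\arcsin\frac2\pi-\frac{\sqrt{\pi^2-4}}{\pi}=0.00915\ldots
$$

The proof needs only $s_0>0$, which follows from $\arcsin(2/\pi)<0.7$ and $\sqrt{\pi^2-4}<2.43$.

### 3.1. The Two Prediction Functions

The hashing scheme selects up to $m$ training points as landmarks. Let $V$ be the span of their feature vectors and $P$ the orthogonal projection onto $V$. A standard Gaussian vector $\mathbf g$ in $V$ defines the bit $b_{\mathbf g}(\mathbf x)=\operatorname{sgn}\langle\mathbf g,P\phi(\mathbf x)\rangle$, where $\operatorname{sgn}0=1$. With $k$ independent bits, the surrogate kernel is

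$$
\widehat\kappa(\mathbf x,\mathbf x')=\frac{R^2}{k}\sum_{l=1}^k b_{\mathbf g_l}(\mathbf x)\,b_{\mathbf g_l}(\mathbf x').
$$

For $k=\infty$ the average becomes an expectation over $\mathbf g$. Write $\widehat{\mathbf K}$ for the matrix of $\widehat\kappa$ on the training points.

Let $\alpha^*$ and $\widehat\alpha^*$ be any optimal solutions of

$$
\min_{\alpha}\ \tfrac12\,\alpha^\top(\mathbf M\odot\mathbf y\mathbf y^\top)\alpha-\mathbf 1^\top\alpha
\qquad\text{s.t.}\quad \alpha^\top\mathbf y=0,\quad 0\le\alpha_i\le C, \tag{3}
$$

for $\mathbf M=\mathbf K$ and $\mathbf M=\widehat{\mathbf K}$ respectively, where $C>0$ and $\odot$ is the entrywise product. Set $S=\operatorname{supp}(\alpha^*)\cup\operatorname{supp}(\widehat\alpha^*)$ and $n_0=|S|$. The prediction functions are

$$
f(\mathbf x)=\sum_i\xi_i\,\alpha_i^*\,\kappa(\mathbf x_i,\mathbf x),\qquad
\hat f(\mathbf x)=\sum_i\xi_i\,\widehat\alpha_i^*\,\kappa(\mathbf x_i,\mathbf x).
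$$

The formulas printed in [9] have $\xi_i=1$, while the usual SVM has $\xi_i=y_i$. We allow either convention.

### 3.2. The Approximation Bound

For $C_0,C_1\ge0$, write $B(t)=C_0t^{1/4}(1+C_1t^{1/4})$. The right side of (1) is then $B(\epsilon\|\mathbf K\|_2+D)$.

**Theorem 3.1.** *Inequality (1) holds for all $\mathbf x$, all $\epsilon\ge0$, all $1\le k\le\infty$, and every choice of landmarks and hash functions, with*

$$
C_0=CR^2n^{3/4}s_0^{-1/4}\quad\text{and any } C_1\ge0 .
$$

*More generally, it holds for every pair $C_0,C_1\ge0$ such that*

$$
B(ns_0)\ge CR^2n. \tag{4}
$$

*Proof.* The displayed constants satisfy (4), so assume (4). The difference $\alpha_i^*-\widehat\alpha_i^*$ vanishes outside $S$ and has absolute value at most $C$ on $S$. By Cauchy–Schwarz, $|\kappa(\mathbf x_i,\mathbf x)|\le R^2$. Hence

$$
|f(\mathbf x)-\hat f(\mathbf x)|\ \le\ CR^2n_0\ \le\ \frac{n_0}{n}\,B(ns_0)\ \le\ B(n_0s_0)\ \le\ B(\epsilon\|\mathbf K\|_2+D).
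$$

The second inequality is (4). The third holds because $\lambda\le\lambda^{1/2}\le\lambda^{1/4}$ for $\lambda=n_0/n\in[0,1]$. The last holds because $B$ is nondecreasing. □

This proves Theorem 4.1 of [9].

## 4. Analysis of the Constants

The strength of (1) depends on the size of $C_0$ and $C_1$. We examine both standard scalings of the parameter $C$, and then two variants of the setting.

**Averaged Loss:** Let $C=c/n$ with $c$ fixed, as in [3, 10]. Theorem 3.1 gives

$$
C_0=cR^2(ns_0)^{-1/4}\le 3.24\,cR^2n^{-1/4}.
$$

Thus $C_0=3.24\,cR^2$ works for every sample size, with any $C_1\ge0$.

The theorem also allows the constants of (2), namely $C_0=\sqrt2R^{3/2}c$ and $C_1=(4R^2)^{-1/4}$. For these, condition (4) reads $\sqrt2\,u^{1/4}+u^{1/2}\ge1$ with $u=ns_0/R^2$. This holds for $u\ge0.073$, and hence whenever $n\ge8R^2$. For a normalized kernel, eight training points suffice.

**Summed Loss:** Now let $C$ be fixed. The constants allowed by (4) then grow with $n$. The next example shows that no proof can avoid this.

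**Proposition 4.1.** *Let $m\ge1$ and $N=2m+2$, and let $n$ be a multiple of $N$. There are a Gaussian kernel with diagonal $R^2$, a training set of size $n$, and a point $\mathbf x$ such that*

$$
|f(\mathbf x)-\hat f(\mathbf x)|\ge\frac{CR^2n}{2N^2}-2N
$$

*for every choice of landmarks and bits, under either convention for $\xi$.*

*Proof.* Take $\kappa(\mathbf x,\mathbf x')=R^2\,2^{-\|\mathbf x-\mathbf x'\|^2/2}$ on $\mathbb R^N$. Label half of the basis vectors $\mathbf e_1,\dots,\mathbf e_N$ positive and half negative, and train on $q=n/N$ copies of each. Distinct basis vectors have kernel value $R^2/2$.

For a feasible $\alpha$, let $A_j\in[0,Cq]$ be its total weight on the copies of $\mathbf e_j$. Since $\alpha^\top\mathbf y=0$, the exact objective equals $\sum_j(R^2A_j^2/4-A_j)$. Each term is uniquely minimized at $A_j=\min(2/R^2,Cq)$. These values are jointly feasible because the labels are balanced. Thus $|f|\le R^2\,\mathbf 1^\top\alpha^*\le2N$ everywhere.

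Each class has $m+1$ basis vectors, so some positive $\mathbf e_a$ and some negative $\mathbf e_b$ are not landmarks. They have the same kernel value with every landmark. They therefore have the same projection, the same bits, and identical rows in $\widehat{\mathbf K}$.

Suppose a copy of $\mathbf e_a$ and a copy of $\mathbf e_b$ both had weight below $C$ in $\widehat\alpha^*$. Raising both weights by a small $t>0$ would preserve feasibility and the quadratic term, and would lower the objective by $2t$. So all $q$ copies of one of these two vectors have weight $C$. The two classes carry the same total weight $T$ under $\widehat\alpha^*$, and it follows that $T\ge Cq$.

Let $\mathbf x$ be the mean of the positive basis vectors. Its kernel values with the positive and negative training points are $\rho_\pm=R^2\,2^{-1/2\pm1/N}$. Under either convention,

$$
\hat f(\mathbf x)\ge(\rho_+-\rho_-)T=\sqrt2\,R^2\sinh\!\Big(\frac{\ln2}{N}\Big)T\ge\frac{R^2}{2N}\,Cq=\frac{CR^2n}{2N^2}. \qquad\square
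$$

To compare this with (4), let $\epsilon\le1$. Then $\epsilon\|\mathbf K\|_2+D\le\operatorname{tr}\mathbf K+ns_0=n(R^2+s_0)$, so the right side of (1) is at most $\sqrt{1+R^2/s_0}\,B(ns_0)$. If $n\ge8N^3/(CR^2)$ and (1) holds on this example with positive probability, we obtain

$$
B(ns_0)\ \ge\ \frac{CR^2n}{4N^2\sqrt{1+R^2/s_0}} .
$$

Condition (4) is therefore necessary, up to a factor depending only on $m$ and $R$. In particular, for fixed $C$, inequality (1) is false if its constants are required to be independent of $n$.

The example uses one subspace for all bits, as in the collision and complexity analysis of [9]. For $m=1$ it also covers a fresh subspace for each bit, since all kernel values are positive and all points then receive the same code. Theorem 3.1 applies to that variant unchanged.

**When Can the Dependence on $n$ Be Removed?:** The example relies on two features of the theorem: the projection loses information, and $\hat f$ is evaluated with the original kernel. If either is removed, constants independent of $n$ exist even for fixed $C$.

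**Proposition 4.2.** *Let $\xi_i=y_i$.*

*(a) The fully hashed predictor $\tilde f(\mathbf x)=\sum_iy_i\widehat\alpha_i^*\,\widehat\kappa(\mathbf x_i,\mathbf x)$ satisfies $|f(\mathbf x)-\tilde f(\mathbf x)|\le2R\sqrt{Cn_0}$.*

*(b) If $k=\infty$ and $V$ contains every $\phi(\mathbf x_i)$, then $|f(\mathbf x)-\hat f(\mathbf x)|\le(1+\sqrt{\pi/2})\,R\sqrt{Cn_0}$.*

*Both bounds are at most the right side of (1) with $C_0=3R\sqrt{C/s_0}$ and $C_1=1$.*

*Proof.* Let $\alpha$ be either optimal solution of (3). The vector $t\alpha$ is feasible for $0\le t\le1$, so the objective along this segment has nonpositive derivative at $t=1$. This gives the standard estimate

$$
\alpha^\top(\mathbf M\odot\mathbf y\mathbf y^\top)\alpha\le\mathbf 1^\top\alpha\le Cn_0. \tag{5}
$$

Both kernels are positive semidefinite with diagonal $R^2$. By (5) and Cauchy–Schwarz, $|f|$ and $|\tilde f|$ are at most $R\sqrt{Cn_0}$, which proves (a).

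For (b) we use the Gaussian computation behind the $\pi/2$ form of Grothendieck's inequality (see [1]). Put

$$
\mathbf w=\sum_iy_i\widehat\alpha_i^*\phi(\mathbf x_i),\qquad Z=R\sum_iy_i\widehat\alpha_i^*\,b_{\mathbf g}(\mathbf x_i).
$$

By (5), $\mathbb EZ^2\le Cn_0$. Splitting $\mathbf g$ into its components along and orthogonal to $\phi(\mathbf x_i)$ gives $R\,\mathbb E[\mathbf g\,b_{\mathbf g}(\mathbf x_i)]=\sqrt{2/\pi}\,\phi(\mathbf x_i)$. Hence

$$
\sqrt{2/\pi}\,\|\mathbf w\|^2=\mathbb E\big[\langle\mathbf g,\mathbf w\rangle Z\big]\le\|\mathbf w\|\sqrt{Cn_0}.
$$

So $|\hat f|\le R\|\mathbf w\|\le R\sqrt{\pi Cn_0/2}$, which proves (b). The last claim follows from $n_0\le D/s_0$. □

## 5. Limitations and Future Work

The proof of Theorem 3.1 uses only the feasibility of $\widehat\alpha^*$, so (1) remains true for any surrogate kernel, however poor. The inequality therefore cannot by itself explain the good accuracy reported in [9]. Proposition 4.1 shows that this cannot be repaired by constants of smaller order in $n$. Two questions remain: 1) the best dependence of the constants on $m$, which we have not determined; and 2) a guarantee that does reflect the quality of the hashing scheme, such as a bound on the excess classification risk of $\tilde f$.

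## References

[1] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 35(4):787–803, 2006.

[2] M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

[3] C. Cortes, M. Mohri, and A. Talwalkar. On the impact of kernel approximation on learning accuracy. In *AISTATS*, 2010.

[4] D. T. Do and D. T. Nguyen. Adaptive low-rank quantum kernel acquisition under finite-shot measurements: Perturbation guarantees for QSVMs. arXiv:2611.03777, 2026.

[5] P. Drineas and M. W. Mahoney. On the Nyström method for approximating a Gram matrix for improved kernel-based learning. *J. Mach. Learn. Res.*, 6:2153–2175, 2005.

[6] C.-J. Hsieh, S. Si, and I. S. Dhillon. A divide-and-conquer solver for kernel support vector machines. In *ICML*, 2014.

[7] K. Jiang, Q. Que, and B. Kulis. Revisiting kernelized locality-sensitive hashing for improved large-scale image retrieval. In *CVPR*, 2015. arXiv:1411.4199.

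[8] S. Kumar, M. Mohri, and A. Talwalkar. Sampling methods for the Nyström method. *J. Mach. Learn. Res.*, 13:981–1006, 2012.

[9] Y. Mu, G. Hua, W. Fan, and S.-F. Chang. Hash-SVM: Scalable kernel machines for large-scale visual classification. In *CVPR*, 2014.

[10] D. J. Sutherland and J. Schneider. On the error of random Fourier features. In *UAI*, 2015. arXiv:1506.02785.
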